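# Blind Matrix Calibration from Linearly Many Signals at the Compressed Sensing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint recovery of an $m\times n$ Gaussian measurement matrix and a batch of unknown sparse or finite-alphabet signals, given the measurements and a noisy copy of the matrix. The number of measurements and the sparsity are proportional to $n$. Replica calculations predicted in 2013 that $O(n)$ signals allow efficient exact recovery. We prove this for every fixed positive correlation between the matrix and its copy. The result holds at every measurement rate at which a robust polynomial-time decoder exists for a perfectly known matrix. In particular, it reaches the Donoho–Tanner threshold and the threshold of Bayes-optimal approximate message passing. The algorithm converges linearly and is stable under noise.

## I. Introduction

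Blind matrix calibration [1] is the task of recovering a measurement matrix $H\in\mathbb R^{m\times n}$ and $p$ structured signals $X\in\mathbb R^{n\times p}$ from
$$Y=HX+N,\qquad A=\gamma H+\sqrt{1-\gamma^2}\,\Omega, \tag{1}$$
where $N$ is noise and $\Omega$ is an unknown error matrix. The case $\gamma=1$ is compressed sensing, and $\gamma=0$ is dictionary learning. In between, a decoder that handles each signal separately sees the matrix error as additional noise. Calibration seeks to remove this error by exploiting the fact that all signals pass through the same matrix.

Krzakala, Mézard and Zdeborová [1] studied (1) when $m$, $n$ and the sparsity $k$ are proportional; see also [2]. Using the replica method, they predicted that exact recovery becomes tractable once $p/n$ exceeds a constant. Their prediction covers measurement rates at which $\ell_1$ minimization fails even with a known matrix. They raised the question of making the analysis rigorous. Later work found that the underlying mean-field approximation is not exact in this regime [3], so the prediction needs a different justification.

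The closest rigorous results come from dictionary learning. Local analyses of alternating minimization for overcomplete matrices [4]–[6] require $k\lesssim\sqrt m$ and an initial error that vanishes with the dimension. Moment and spectral methods [7]–[9] allow much denser signals, but their sample bounds are polynomials of higher degree. A recent global analysis [10] assumes orthonormal columns and one signal for every possible support. Liang, Zhang, Fattahi and Zhang [11] obtain both linear sparsity and $O(n)$ samples. For this they need an orthogonal matrix, nonzero coefficients bounded away from zero, and an initial Frobenius error of $O(n^{-1/2})$. In (1), however, the matrix may be overcomplete, the coefficients may be arbitrarily small, and the initial Frobenius error has order $\sqrt n$.

In this work, we prove that $O(n)$ signals suffice for polynomial-time calibration, for every fixed $\gamma>0$. The measurement rate only has to permit robust decoding with a known matrix. We know of no earlier guarantee for (1) with $\gamma<1$, linear sparsity and $O(n)$ signals. The main technical step is an injectivity estimate for the linearization of $(H,X)\mapsto HX$. It has no logarithmic loss and holds whenever the sparsity rate is below the measurement rate. We obtain it from an unbiased dual certificate, which we control by clipping to boxes and applying a Gaussian comparison.

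Several ingredients have precedents. The initialization resembles a step of FastICA [12] and, like [9], uses characteristic functions. Building a certificate in stages goes back to the golfing scheme [13]. Thresholding with slack is used in [14], and thresholding by rows and columns in [15].

## II. Problem Setup

### A. System Model

The matrices $H,\Omega,X,N$ are independent and have iid entries. The entries of $H$ and $\Omega$ are $\mathcal N(0,1/m)$, and those of $N$ are $\mathcal N(0,\sigma^2)$ with $\sigma\le1$. We let $n\to\infty$ with $m/n\to\delta\in(0,\infty)$ and $p=\lceil\pi n\rceil$ for a constant $\pi$.

The entries of $X$ have a symmetric law $\nu$ of unit variance. We assume that $\nu$ is the law of $u+vg$, where $(u,v)$ is a bounded random pair and $g$ is an independent standard normal variable. This includes bounded laws and Bernoulli–Gaussian laws. We treat two kinds of signals.

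- **Sparse:** $\mathcal A=\{0\}$ and $\kappa:=\nu(\mathbb R\setminus\{0\})<\min(\delta,1)$.
- **Finite alphabet:** $\nu$ has finite support $\mathcal A$, and $\kappa:=0$.

In both cases, let $S=\{(i,j):X_{ij}\notin\mathcal A\}$ and $S_j=\{i:(i,j)\in S\}$. The parameters $\delta,\nu,\gamma,\sigma$ are known. Running time is measured in real arithmetic, with the SVD as a primitive.

Columns are written in lower case, as in $h_i$ and $x_j$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\circ$ for the entrywise product, and $D_J$ for the projection onto the coordinates in $J$. Positive constants $c,C$ depend only on $(\delta,\nu)$. "Whp" means with probability tending to one as $n\to\infty$, with the other parameters fixed.

### B. Performance Metrics

**Mean squared error.** For estimates $(B,Z)$ of $(H,X)$, let
$$\mathrm{MSE}=\min_\Lambda\Big\{\tfrac1n\|B-H\Lambda\|_F^2+\tfrac1{np}\|Z-\Lambda^{-1}X\|_F^2\Big\}.$$
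For finite alphabets, $\Lambda=I$. For sparse signals, $\Lambda$ ranges over diagonal matrices with entries in $[1/2,2]$, because rescaling changes neither $Y$ nor the support.

**Decodability.** This is our known-matrix benchmark. We call $(\delta,\nu)$ *decodable* if, for every $\zeta>0$, there are $\epsilon>0$ and a polynomial-time map $\mathcal D$ with the following property. For large $n$, with probability at least $1/2$ over $H$ and $x\sim\nu^{\otimes n}$,
$$\|\mathcal D(B,y)-x\|\le\zeta\sqrt n\quad\text{whenever}\quad\|B-H\|\le\epsilon,\ \ \|y-Hx\|\le\epsilon\sqrt n. \tag{2}$$

## III. Approach and Proof

The algorithm first reduces the matrix error to a small constant. It then decodes each signal approximately, and finally runs thresholded gradient descent on both factors. All stages use the same data.

### A. Gaussian Comparison over Boxes

We begin with standard estimates [16]. Suppose that $(\alpha_j,\alpha_j')$, $j\le p$, are iid pairs of $C$-subgaussian vectors of dimension at most $Cn$, and that $\pi\ge1$. Bernstein's inequality and a net give, with probability at least $1-2e^{-n}$,
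$$\Big\|\frac1p\sum_j\alpha_j\alpha_j'^T-\mathbb E\,\alpha_1\alpha_1'^T\Big\|\le C/\sqrt\pi. \tag{3}$$
We always take $\pi$ large enough that $\|XX^T/p-I\|\le1/4$ whp. Also, whp, $\|H\|,\|A\|\le C$, the column norms of $H$ and $A$ tend uniformly to one, every $\|x_j\|\le2\sqrt n$, and every column of $N$ has norm at most $C\sigma\sqrt n$. For each fixed $\eta\in(0,1)$, a union bound over column submatrices gives, whp,
$$\max_{|J|\le\eta p}\|X_J\|^2\le C\big(n+\eta p\log(e/\eta)\big). \tag{4}$$

For a fixed set $J$, we have $\mathbb P[\sigma_{\min}(H_J)\le1-\sqrt{|J|/m}-s]\le e^{-ms^2/2}$. Since $\kappa<\delta$, conditioning on $X$ and taking a union bound gives a constant $\eta_1>0$ such that, whp,
$$\sigma_{\min}(H_{S_j\cup J})\ge c\qquad\text{for all }j\text{ and all }|J|\le\eta_1n. \tag{5}$$

For a positive vector $\rho\in\mathbb R^n$, define the box
$$\mathcal B(\rho)=\{Q\in\mathbb R^{n\times p}:|Q_{ij}|\le\rho_i/\sqrt p\ \text{ for all }i,j\}.$$
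Let $[Q]_\rho$ be the entrywise clipping of $Q$ to this box. With iid standard normal $g_{ij}$, define the weighted width
$$\omega_\rho(\mathcal Q)=p^{-1/2}\,\mathbb E_g\sup_{Q\in\mathcal Q}\sum_{i,j}\rho_ig_{ij}Q_{ij}.$$

**Lemma 1.** *Let $\chi$ have independent, centered, $C$-subgaussian entries. Let $\mathcal Q,\mathcal V$ be bounded symmetric sets of matrices, and let $\|\rho\|\le C$ and $K,L\ge1$. With probability at least $1-e^{-\ell}$,*
$$\sup_{Q\in\mathcal Q,\,V\in\mathcal V}\big|\langle\chi,[Q]_{K\rho}\circ[V]_{L\rho}\rangle\big|\le C\Big(L\omega_\rho(\mathcal Q)+K\omega_\rho(\mathcal V)+KL\sqrt{\ell/p}\Big).$$

*Proof.* Call the left side $\Phi(\chi)$, and first take standard Gaussian multipliers $g$. The squared distance between two clipped products is at most
$$\frac2p\sum_{i,j}\rho_i^2\big(L^2(Q_{ij}-Q'_{ij})^2+K^2(V_{ij}-V'_{ij})^2\big).$$
The Sudakov–Fernique inequality therefore gives $\mathbb E\Phi(g)\le\sqrt2\,(L\omega_\rho(\mathcal Q)+K\omega_\rho(\mathcal V))$. Moreover, $\Phi$ is Lipschitz with constant $KL\|\rho\|^2/\sqrt p$.

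Since $\Phi$ is a seminorm, symmetrization and the comparison principle for variables with dominated tails [17, Lemma 4.6] give $\mathbb Ee^{s\Phi(\chi)}\le\mathbb Ee^{Cs\Phi(g)}$ for $s\ge0$. Gaussian concentration and Chernoff's bound finish the proof. ∎

### B. Initial Estimates

Let $\varphi$ be the characteristic function of $\nu$. Since $\varphi(s)\ge1-s^2/2$, the function $\psi=-\varphi'/\varphi$ is analytic on $(-\sqrt2,\sqrt2)$, with
$$\psi(s)=s-\tfrac16(\mathbb EX_{11}^4-3)s^3+O(s^5).$$
The law $\nu$ has an atom, so it is not Gaussian. Hence there is $t\in(0,1]$ with $\psi(t\gamma)\ne t\gamma$. Put
$$c_*=\varphi(t\gamma)e^{-t^2(1/\delta+\sigma^2)/2},\qquad\Gamma=c_*\big(\psi(t\gamma)-t\gamma\big),\qquad f(s)=\sin(ts)-c_*ts.$$
If $\mathbb EX_{11}^4\ne3$, a small $t$ depending only on $\nu$ gives $|\Gamma|\ge c\gamma^3$. Applying $f$ entrywise, define
$$B_0=\frac1{\Gamma p}\,Y f(A^TY)^T. \tag{6}$$

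**Lemma 2.** *Whp, $\|B_0-H\|\le C/(|\Gamma|\sqrt\pi)$.*

*Proof.* Condition on $(H,A)$ and set $P=A^TH$. Whp, uniformly in $i$,
$$P_{ii}\to\gamma,\qquad\sum_{l\ne i}P_{il}^2\to1/\delta,\qquad\max_{l\ne i}|P_{il}|\le C\sqrt{\log n/n}.$$
Consequently, for a column $y$ of $Y$,
$$c_i:=\mathbb E\cos(t\langle a_i,y\rangle)=e^{-t^2\sigma^2\|a_i\|^2/2}\prod_l\varphi(tP_{il})$$
tends uniformly to $c_*$. Independence and symmetry of the signal entries give
$$\mathbb E[y f(\langle a_i,y\rangle)]=c_i\sum_l\big(\psi(tP_{il})-tP_{il}\big)h_l+(c_i-c_*)t(HH^T+\sigma^2I)a_i.$$
The coefficients with $l\ne i$ are $O((\log n/n)^{3/2})$, so they form a matrix of operator norm $o(1)$. Thus $\|\mathbb E[yf(A^Ty)^T]-\Gamma H\|\to0$.

By (3), it remains to show that $f(A^Ty)$ is $C$-subgaussian. This is clear for its linear part. Fix a unit vector $w$, and consider the centered variable $F=\sum_iw_i\sin(t\langle a_i,y\rangle)$. Write the signal entries as $u_l+v_lg_l$. Given $(u,v)$, the variable $F$ is a $C$-Lipschitz function of standard Gaussians. Its conditional mean is
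$$\bar F=\sum_iw_id_i\sin(t(Pu)_i),\qquad d_i=\exp\Big(-\tfrac{t^2}2\Big(\sigma^2\|a_i\|^2+\sum_lP_{il}^2v_l^2\Big)\Big).$$
Set $w_i'=w_id_i\cos(t(Pu)_i)$. By Taylor's formula, changing $(u_l,v_l)$ changes $\bar F$ by at most
$$C|(P^Tw')_l|+C\sum_i|w_i|P_{il}^2.$$
At every $(u,v)$, the squares of these bounds sum to at most $C(\|P\|^2+\|P\circ P\|^2)\le C$. A function of independent variables with this property has $C$-subgaussian fluctuations [18, Theorem 6.7, applied to $\pm\bar F$]. Hence $F$ is $C$-subgaussian. ∎

The next lemma allows us to decode all $p$ signals simultaneously.

**Lemma 3.** *If $(\delta,\nu)$ is decodable, then $\epsilon$ and $\mathcal D$ can be chosen so that (2) fails with probability exponentially small in $n$.*

*Proof.* Take $\mathcal D$ and $\epsilon$ for accuracy $\zeta/2$, and let $\mathcal G$ be the event on which they succeed. Write $x=\phi(g)$ entrywise, with $g$ standard Gaussian. For $s>0$, choose a bounded Lipschitz function $\phi_s$ with $\mathbb E(\phi(g_1)-\phi_s(g_1))^2\le s^2/2$. The event
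$$\mathcal T=\{\|\phi(g)-\phi_s(g)\|\le s\sqrt n,\ \ \|H\|\le C,\ \ \|x\|\le2\sqrt n\}$$
fails with exponentially small probability, so $\mathbb P(\mathcal G\cap\mathcal T)\ge1/3$.

Apply Gaussian isoperimetry to $(\sqrt mH,g)$. Except with exponentially small probability, $(H,g)\in\mathcal T$ and there is $(\tilde H,\tilde g)\in\mathcal G\cap\mathcal T$ with $\|H-\tilde H\|\le s$ and $\|\phi_s(g)-\phi_s(\tilde g)\|\le s\sqrt n$. Then $\tilde x=\phi(\tilde g)$ satisfies
$$\|x-\tilde x\|\le3s\sqrt n,\qquad\|Hx-\tilde H\tilde x\|\le Cs\sqrt n.$$
For small $s$, success at $(\tilde H,\tilde x)$ implies (2) at $(H,x)$ with tolerance $\epsilon/2$ and accuracy $\zeta$. ∎

### C. Constructing a Dual Certificate

Let $\mathcal E$ be the set of $E\in\mathbb R^{m\times n}$ with $\|E\|_F\le1$. In the sparse case, we also require $\langle h_i,e_i\rangle=0$ for every $i$. Assign to $E$ the weights
$$\rho_i(E)=n^{-1/2}\Big(1+\big\lfloor\sqrt n\,(\|E^Th_i\|+\|e_i\|)\big\rfloor\Big).$$
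These dominate $n^{-1/2}$, $\|E^Th_i\|$ and $\|e_i\|$. When $\|H\|\le C$, the vector $\rho(E)$ lies in the deterministic set $\mathcal R=\{\rho\in(n^{-1/2}\mathbb Z_{>0})^n:\|\rho\|\le C\}$, which has at most $e^{Cn}$ elements.

Consider a random family of matrices $Q(E)$, $E\in\mathcal E$, possibly with further indices. We call it *flat* if for every $\zeta>0$ there is $K$ such that, for all sufficiently large $\pi$, whp every member is within Frobenius distance $\zeta$ of $\mathcal B(K\rho(E))$. Both $K$ and the threshold on $\pi$ may depend only on $(\zeta,\delta,\nu)$. Sums of flat families are flat, and so are their entrywise products with bounded multipliers.

**Lemma 4.** *There are matrices $W(E)\in\mathbb R^{m\times p}$ such that the family $H^TW(E)$ is flat and, for $\pi\ge C$, the following hold whp for all $E\in\mathcal E$:*

1. *$\|W(E)\|_F\le C$;*
2. *$H^TW(E)$ vanishes on $S$;*
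3. *$\langle W(E),EX\rangle\ge\sqrt p/2$ if $\|E\|_F=1$.*

*Proof.* **Step 1: A flat starting point.** The family $H^TED_JX/\sqrt p$, indexed also by $J\subseteq[n]$, is flat. Indeed, its $i$th row is $\alpha^TX/\sqrt p$ with $\|\alpha\|\le\rho_i$. At most $4p/K^2$ entries of this row exceed $K\rho_i/\sqrt p$ in magnitude. By (4), their squared norm is at most $C\rho_i^2(1/\pi+K^{-2}\log K)$. Summing over $i$ proves flatness.

For finite alphabets, $S$ is empty and $W=EX/\sqrt p$ proves the lemma. We now treat sparse signals.

**Step 2: Cancelling the support.** Partition $[n]$ into $r\le C$ blocks $I_1,\dots,I_r$ of size at most $\eta_1n$. Define
$$\xi_{ij}=\frac{\mathbf 1\{X_{ij}=0\}}{1-\kappa}-1.$$
These variables are independent, bounded and centered, and they equal $-1$ on $S$.

Let $J_{tj}=I_t\cup(S_j\cap(I_1\cup\dots\cup I_{t-1}))$. For $i\in I_t$, let $u_{tji}$ be the column indexed by $i$ of $H_{J_{tj}}(H_{J_{tj}}^TH_{J_{tj}})^{-1}$. For $i\notin I_t$, let $u_{tji}=0$. These vectors form a matrix $U_{tj}\in\mathbb R^{m\times n}$, and (5) gives $\|U_{tj}\|\le C$. We have
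$$H^TU_{tj}=D_{I_t}+G_{tj},$$
where $G_{tj}$ vanishes on the rows in $J_{tj}$. Given $X$ and $H_{J_{tj}}$, the remaining entries of its $i$th column are iid $\mathcal N(0,\|u_{tji}\|^2/m)$. A sum of at most $n$ independent fourth powers of standard Gaussians exceeds $4n$ with probability $O(n^{-3})$. Thus, whp,
$$\sum_l(G_{tj})_{li}^4\le C/n\qquad\text{for all }t,j,i. \tag{7}$$

Starting from $W^0=ED_{I_1}X/\sqrt p$, define $Q^t=H^TW^t$ and
$$w_j^t=w_j^{t-1}+U_{tj}(\xi_j\circ q_j^{t-1}),\qquad t=1,\dots,r. \tag{8}$$
Step $t$ sets the coordinates of $q_j$ in $S_j\cap I_t$ to zero and preserves the zeros created on earlier parts of $S_j$. Hence $Q^r$ vanishes on $S$. Each $w_j^t$ is the image of $w_j^0$ under a matrix of norm at most $C$ that does not depend on $E$. In particular, $\|W^t\|_F\le C$.

**Step 3: A uniform multiplier bound.** Suppose that a family has entries $\langle\alpha_{ij},E\alpha'_{ij}\rangle/\sqrt p$, where the vectors do not depend on $E$ and satisfy $\|\alpha_{ij}\|\le C$ and $\|\alpha'_{ij}\|\le2\sqrt n$. For $\rho\in\mathcal R$, its width satisfies
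$$\omega_\rho\le\frac1p\,\mathbb E_g\Big\|\sum_{i,j}\rho_ig_{ij}\alpha_{ij}\alpha_{ij}'^T\Big\|_F\le C/\sqrt\pi. \tag{9}$$

For $J\subseteq[n]$, put $Q^{0,J}=H^TED_{I_1\setminus J}X/\sqrt p$, and put $Q^{t,J}=Q^t/2$ for $t\ge1$. Because $\langle h_i,e_i\rangle=0$, averaging over a uniformly random subset $J$ gives
$$Q^t=4\,\mathbb E_J[D_JQ^{t,J}]. \tag{10}$$
For fixed $J$, the family $Q^{t-1,J}$ satisfies (9). It is determined by $H$ and the rows of $X$ outside $I_t\cap J$.

Assume that the family $Q^{t-1,J}$ is flat, and fix $\zeta$ and a corresponding $K\ge1$. For each $J'\subseteq[n]$, let $\mathcal V_{J'}$ be a symmetric set of matrices determined by $H$ and the rows outside $I_t\cap J'$. Suppose that whp these matrices have Frobenius norm at most $C$, and that $\omega_\rho(\mathcal V_{J'})\le\omega$ for all $J'$ and $\rho\in\mathcal R$. We claim that for each fixed $L\ge1$ and large $\pi$, whp,
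$$\Big|\sum_{i\in I_t\cap J'}\sum_j\xi_{ij}Q^{t-1}_{ij}V_{ij}\Big|\le C\Big(\zeta+\frac KL+K\omega+\frac{KL}{\sqrt\pi}\Big) \tag{11}$$
for all $E$, all $J'$ and all $V\in\mathcal V_{J'}$.

By (10), it suffices to bound the sum with $Q^{t-1,J}$ over $i\in I_t\cap J\cap J'$, uniformly in $J$. Let $\rho=\rho(E)$. Clipping $Q^{t-1,J}$ to $\mathcal B(K\rho)$ changes the sum by at most $C\zeta$. Next clip $V$ to $\mathcal B(L\rho)$. An entry moves by at most $\sqrt p\,V_{ij}^2/(L\rho_i)$, so the sum changes by at most $CK/L$.

For each fixed $(J,J',\rho)$, apply Lemma 1 to the clipped sum, conditionally on $H$ and the rows outside $I_t\cap J\cap J'$. With $\ell=Cn$, we can take a union bound over all $4^n|\mathcal R|$ triples. This proves (11).

**Step 4: Flatness propagates.** We show by induction that every $Q^t$ is flat. Step 1 covers $Q^0$ and $Q^{0,J}$. By (8),
$$Q^t=Q^{t-1}+D_{I_t}(\xi\circ Q^{t-1})+F,$$
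where $F$ has columns $G_{tj}(\xi_j\circ q_j^{t-1})$. The first two terms are flat.

Let $\mathcal S_\eta$ be the set of matrices of Frobenius norm at most one with at most $\eta np$ nonzero entries. Since $\|F\|_F\le C$, at most $\eta np$ entries of $F$ exceed $C/\sqrt{\eta np}$ in magnitude. As $\rho_i\ge n^{-1/2}$,
$$\operatorname{dist}\big(F,\mathcal B(C\eta^{-1/2}\rho)\big)\le\sup_{M\in\mathcal S_\eta}\langle M,F\rangle. \tag{12}$$

Let $\mathcal V$ be the image of $\mathcal S_\eta$ when $G_{tj}^T$ is applied to the $j$th column, for each $j$. This set does not depend on the rows of $X$ in $I_t$. Hölder's inequality, Minkowski's inequality and (7) give
$$\omega_\rho(\mathcal V)\le\frac{(\eta np)^{1/4}}{\sqrt p}\Big(3\sum_{j,l}\Big(\sum_i(G_{tj})_{li}^2\rho_i^2\Big)^2\Big)^{1/4}\le\frac{(\eta np)^{1/4}}{\sqrt p}\Big(\frac{Cp}n\Big)^{1/4}\le C\eta^{1/4}.$$
By (11) with $J'=[n]$, the right side of (12) is at most $C(\zeta+K/L+K\eta^{1/4}+KL/\sqrt\pi)$. This becomes arbitrarily small if we choose first $\zeta$, then $L$ and $\eta$, and finally $\pi$. Hence $F$ is flat, and so is $Q^t$.

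**Step 5: The correlation is preserved.** Consider
$$T_t:=\frac{\langle W^t-W^{t-1},EX\rangle}{\sqrt p}=\sum_{i\in I_t}\sum_j\xi_{ij}Q^{t-1}_{ij}\frac{\langle u_{tji},Ex_j\rangle}{\sqrt p}.$$
For $t=1$, the vector $u_{1ji}=u_i$ does not depend on $j$, and
$$T_1=\sum_{i\in I_1}(D_{I_1}E^Th_i)^T\Big(\frac1p\sum_j\xi_{ij}x_jx_j^T\Big)E^Tu_i.$$
The mean of the middle matrix is supported on entry $(i,i)$, while the vector on its left has $i$th coordinate zero. Thus (3), a union bound over $i$, and Cauchy–Schwarz give $|T_1|\le C/\sqrt\pi$.

For $t\ge2$, write
$$Ex_j=X_{ij}e_i+4\,\mathbb E_{J'}\big[\mathbf 1\{i\in J'\}\,ED_{[n]\setminus J'}x_j\big].$$
The second term is handled by (11), using the matrices with columns $U_{tj}^TED_{[n]\setminus J'}x_j/\sqrt p$. By (9), their width is at most $C/\sqrt\pi$.

The first term contributes $\langle\chi,Q^{t-1}\circ V\rangle$, where
$$\chi=D_{I_t}(\xi\circ X)=-D_{I_t}X,\qquad V_{ij}=\langle u_{tji},e_i\rangle/\sqrt p.$$
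Here $V\in\mathcal B(C\rho)$ and $\|\chi\circ V\|_F\le C$, so clipping $Q^{t-1}$ costs at most $C\zeta$. Both families satisfy (9) and are independent of $\chi$. Lemma 1 and a union bound over $\mathcal R$ bound the contribution by $C(\zeta+K/\sqrt\pi)$.

Choosing the parameters in the same order as before, we obtain $|T_t|\le1/(4r^2)$ for all $t$ and $E$. Repeat the construction with each block placed first, and let $W$ be the sum of the $r$ final matrices. The starting matrices sum to $EX/\sqrt p$. For $\|E\|_F=1$, it follows that
$$\langle W,EX\rangle/\sqrt p\ge\|EX\|_F^2/p-1/4\ge1/2.$$
The other properties are preserved by the sum. ∎

### D. Restricted Injectivity

**Lemma 5.** *There are constants $\eta\in(0,1-\kappa)$ and $c_0>0$, depending only on $(\delta,\nu)$, such that the following holds whp for $\pi\ge C$. Let $\theta\in(0,1]$, and suppose that $(E,\Delta)$ satisfies:*

1. *$\|E\|\le c_0\theta$ and, in the sparse case, $|\langle h_i,e_i\rangle|\le c_0\|e_i\|$ for all $i$;*
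2. *each column of $\Delta$ has at most $\eta n$ nonzero entries outside $S$;*
3. *each row of $\Delta$ has at most $\eta p$ nonzero entries outside $S$, or has norm at least $\theta\sqrt p$.*

*Then*
$$p\|E\|_F^2+\|\Delta\|_F^2\le C\|EX+H\Delta\|_F^2.$$

*Proof.* Put $R=EX+H\Delta$ and $s=\sqrt p\,\|E\|_F$. For $\eta\le\eta_1$, (5) gives $\|\Delta\|_F\le C(\|R\|_F+s)$. It therefore suffices to prove $s\le C\|R\|_F$. We may assume $\|R\|_F<s$, so that $\|\Delta\|_F\le Cs$.

In the sparse case, obtain $E'$ by projecting each $e_i$ orthogonally to $h_i$. Otherwise, let $E'=E$. Then $\|E'-E\|_F\le2c_0\|E\|_F$ and $\|E'\|\le C\|E\|$. Let $W$ and $\rho$ be the certificate and weights of $E'/\|E'\|_F$. For $c_0\le1/4$,
$$\max_i\rho_i\le C\|E'\|/\|E'\|_F\le Cc_0\theta\sqrt p/s,$$
and Lemma 4 gives
$$s/4\le\langle W,E'X\rangle\le C\|R\|_F+Cc_0s+|\langle H^TW,\Delta\rangle|.$$
Since $H^TW$ is flat and vanishes on $S$,
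$$|\langle H^TW,\Delta\rangle|\le\zeta\|\Delta\|_F+\frac K{\sqrt p}\sum_{(i,j)\notin S}\rho_i|\Delta_{ij}|.$$

By Cauchy–Schwarz, rows of the first kind in condition 3 contribute at most $CK\sqrt\eta\,s$. A row of the second kind satisfies $\|\Delta_{i\cdot}\|_1/\sqrt p\le\|\Delta_{i\cdot}\|^2/(\theta\sqrt p)$. By the bound on $\max_i\rho_i$, these rows contribute at most $CKc_0s$. Thus
$$s/4\le C\|R\|_F+C(\zeta+K\sqrt\eta+Kc_0)s.$$
Choose $\zeta$ small, which fixes $K$, and then choose $\eta$ and $c_0$ small. ∎

### E. A Nearly Nonexpansive Thresholding

Fix $\eta$ from Lemma 5, and let $\lambda\in(0,1)$ and $\beta=\eta\lambda^2/16$. Choose $\tau>0$ smaller than every gap between points of $\mathcal A$, with $\mathbb P[0<\operatorname{dist}(X_{11},\mathcal A)<2\tau]<\beta$. Set
$$\theta=\min(1,\lambda\tau\sqrt\beta/2). \tag{13}$$

For $v\in\mathbb R^M$, keep the $k=\lceil(\kappa+\eta/2)M\rceil$ entries farthest from $\mathcal A$, and round the others to their nearest points of $\mathcal A$. Call the result $s$. Define $\mathsf T(v)=s$ if $\|s-v\|\le\theta\sqrt M$, and $\mathsf T(v)=v$ otherwise.

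For $x\in\mathbb R^M$, let $S(x)=\{i:x_i\notin\mathcal A\}$. Call $x$ *regular* if $|S(x)|$ is within $\beta M$ of $\kappa M$, and at most $\beta M$ entries satisfy $0<\operatorname{dist}(x_i,\mathcal A)<\tau$.

**Lemma 6.** *For large $M$, regular $x$ and every $v$,*
$$\|\mathsf T(v)-x\|\le(1+\lambda)\|v-x\|.$$
*If $\|\mathsf T(v)-x\|\le\theta\sqrt M$, then $\mathsf T(v)-x$ has at most $\eta M$ nonzero entries outside $S(x)$.*

*Proof.* Put $d=\|v-x\|$. Among vectors with at most $k$ entries outside $\mathcal A$, the vector $s$ is closest to $v$. Hence $\|s-v\|\le d$. If the rounding is rejected, then $\mathsf T(v)=v$ and $d>\theta\sqrt M$, so both claims hold. Assume that it is accepted.

Let $\mathcal M$ be the set of rounded coordinates with $s_i\ne x_i$. All but $\beta M$ of them satisfy $|s_i-x_i|\ge\tau$. By (13),
$$\|s-x\|\le2\theta\sqrt M/\lambda\quad\Longrightarrow\quad|\mathcal M|\le2\beta M. \tag{14}$$

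For the second claim, note that every coordinate in $S(x)\setminus\mathcal M$ is kept. The number of errors outside $S(x)$ is therefore at most
$$k-|S(x)|+2|\mathcal M|\le(\eta/2+5\beta)M+1\le\eta M.$$

The first claim is immediate if $d\ge\theta\sqrt M/\lambda$. Otherwise $\|s-x\|\le2d$, so (14) applies. Let $\ell$ be the largest rounding displacement. At least $\eta M/4$ kept coordinates lie outside $S(x)$, and each satisfies $|v_i-x_i|\ge\ell$. Hence $\ell^2\le4d^2/(\eta M)$. Rounding can increase the error only on $\mathcal M$, so
$$\|s-x\|\le d+\ell\sqrt{2\beta M}\le(1+\lambda)d.\qquad∎$$

### F. Convergence of the Algorithm

Assume that $(\delta,\nu)$ is decodable. The step size $\mu$ and the constant $\lambda$ will depend only on $(\delta,\nu)$. Once they are fixed, define $\theta$ by (13), and take the decoder of Lemma 3 for accuracy $\theta/8$. Then choose sufficiently small constants $\epsilon,\sigma_0>0$, and let $\sigma\le\sigma_0$. Finally, take $\pi\ge C+C/(\Gamma^2\epsilon^4)$.

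Let $Z_0$ have columns $\mathcal D(B_0,y_j)$. Lemmas 2 and 3 give, whp,
$$\|B_0-H\|\le\epsilon^2,\qquad\max_j\|z_{0j}-x_j\|\le\theta\sqrt n/8.$$
The dependence of $B_0$ on $X$ is harmless here, because (2) is uniform in $B$.

Define a map $\mathsf P(B,Z)$ by the following operations, in order.

1. Clip the singular values of $B-B_0$ at $\epsilon$.
2. In the sparse case, project each column of $B-B_0$ orthogonally to the corresponding column $b_{0i}$ of $B_0$.
3. Project each $z_j$ onto the ball of radius $\theta\sqrt n/4$ about $z_{0j}$.
4. Apply $\mathsf T$ to each column of $Z$.
5. Apply $\mathsf T$ to each row of $Z$.

Starting from $\mathsf P(B_0,Z_0)$, the algorithm iterates
$$(B,Z)\longleftarrow\mathsf P\Big(B-\frac\mu p(BZ-Y)\bar Z^T,\ \ Z-\mu B^T(BZ-Y)\Big), \tag{15}$$
where $\bar Z$ is $Z$ with its singular values clipped at $2\sqrt p$.

**The target.** In the sparse case, set $\Lambda_{ii}=\|b_{0i}\|^2/\langle b_{0i},h_i\rangle=1+O(\epsilon^2)$. Otherwise, set $\Lambda=I$. Let $H^*=H\Lambda$ and $X^*=\Lambda^{-1}X$, and write
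$$E=B-H^*,\qquad\Delta=Z-X^*,\qquad d^2=p\|E\|_F^2+\|\Delta\|_F^2.$$
We have $\|X^*\|\le2\sqrt p$. By Hoeffding's inequality for $X$ and the factor two in the choice of $\tau$, whp all rows and columns of $X^*$ are regular.

**The effect of $\mathsf P$.** Operations 1–3 are Frobenius projections onto convex sets containing the target. By Lemma 6, $\mathsf P$ therefore increases $d$ by a factor of at most $(1+\lambda)^2$.

After operation 2, we have $\|E\|\le C\epsilon$. In the sparse case we also have $e_i\perp b_{0i}$, which gives $|\langle h_i,e_i\rangle|\le\epsilon^2\|e_i\|$. After operation 4, each column error is at most $\theta\sqrt n$, so Lemma 6 gives condition 2 of Lemma 5. Operation 5 preserves this condition, because $\mathsf T$ never changes an entry lying in $\mathcal A$. By Lemma 6, it also enforces condition 3.

Lemma 5 thus applies to $(E\Lambda^{-1},\Lambda\Delta)$ with $\theta/2$ in place of $\theta$. At every output of $\mathsf P$, the matrix $L=EX^*+H^*\Delta$ satisfies
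$$c_1d\le\|L\|_F\le Cd, \tag{16}$$
where $c_1>0$ does not depend on $\lambda$ or $\theta$.

**The gradient step.** We have $BZ-Y=L+E\Delta-N$. Singular value clipping is a convex projection, so $\|\bar Z-X^*\|_F\le\|\Delta\|_F$. Consequently, both $L+E\Delta$ and $E\bar Z+B\Delta$ are within Frobenius distance $C\epsilon d$ of $L$. If the term $N$ is omitted, the squared distance after the gradient step is at most
$$d^2-2\mu\langle L+E\Delta,\ E\bar Z+B\Delta\rangle+C\mu^2d^2\le(1-\mu c_1^2+C\mu^2)d^2.$$
Choose $\mu$ and $\lambda<1/4$ so that the last factor is at most $(1-4\lambda)^2$. The noise adds at most $C\|N\|_F$ to the distance. Since $(1+\lambda)^2(1-4\lambda)\le1-\lambda$, the iterates obey
$$d_{T+1}\le(1-\lambda)d_T+C\sigma\sqrt{np},\qquad d_0\le C\sqrt{np}. \tag{17}$$
As $\mathrm{MSE}\le d_T^2/(np)$, this proves Theorem 1 of the next section.

### G. Verifying Decodability

In the two threshold formulas below, $X_0\sim\nu$ and $g\sim\mathcal N(0,1)$ are independent scalars.

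**Convex decoders.** Consider the box-constrained elastic net penalty of [19]. It is $J(s)=\lambda_1|s|+\lambda_2s^2$ on an interval $[-u,u]$ containing the support of $\nu$, and $+\infty$ elsewhere. We allow $\lambda_1,\lambda_2\ge0$ and $u=\infty$. Define
$$\delta_J=\inf_{t>0}\mathbb E\operatorname{dist}^2\big(g,\ t\,\partial J(X_0)\big). \tag{18}$$

Suppose that $\delta>\delta_J$, and let $\mathcal C$ be the descent cone of $\sum_iJ(x_i)$ at $x$. The squared Gaussian width of its unit vectors is at most $\sum_i\mathbb E_g\operatorname{dist}^2(g,t\,\partial J(x_i))$ [20]. For suitable $t$, this is whp at most $\delta'n$ for some $\delta'<\delta$. Gordon's inequality [21] then gives, whp, $\|Hv\|\ge c'\|v\|$ on $\mathcal C$, where $c'=(1-\sqrt{\delta'/\delta})/2$.

Let $\hat x$ minimize the penalty subject to $\|B\hat x-y\|\le4\epsilon\sqrt n$. Under the conditions of (2), $\|Bx-y\|\le3\epsilon\sqrt n$. Hence $\hat x-x\in\mathcal C$ and
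$$(c'-\epsilon)\|\hat x-x\|\le7\epsilon\sqrt n.$$
This proves decodability. Approximate minimization is enough, because slightly shrinking $x$ preserves feasibility and lowers the penalty by order $n$. If $\lambda_1=\lambda_2=0$, any feasible point suffices.

**Approximate message passing (AMP).** Let $\operatorname{mmse}(s)$ be the minimum mean squared error for estimating $X_0$ from $X_0+\sqrt s\,g$. Define
$$\delta_{\rm AMP}=\sup_{s>0}\operatorname{mmse}(s)/s. \tag{19}$$
Starting from $x^0=0$ and $r^0=y$, AMP iterates
$$x^{k+1}=\phi_k(x^k+B^Tr^k),\qquad r^{k+1}=y-Bx^{k+1}+\frac{r^k}m\sum_i\phi_k'\big((x^k+B^Tr^k)_i\big).$$
For Lipschitz denoisers $\phi_k$ and input $(H,Hx)$, state evolution [22, Theorem 1] gives
$$\tfrac1n\|x^{k+1}-x\|^2\to\mathbb E\big(\phi_k(X_0+\sqrt{s_k}\,g)-X_0\big)^2=:\delta s_{k+1},\qquad s_0=1/\delta.$$

Suppose that $\delta>\delta'>\delta_{\rm AMP}$. Approximate each posterior mean in $L^2$ by a smooth, compactly supported $\phi_k$ whose risk is at most $\delta's_k$. Then $s_k$ decreases geometrically, and a fixed number of steps gives error at most $\zeta\sqrt n/2$ whp.

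Both $\phi_k$ and $\phi_k'$ are bounded and Lipschitz. By induction, $x^k/\sqrt n$ and $r^k/\sqrt n$ are bounded and Lipschitz on bounded sets of $(B,y/\sqrt n)$, with $B$ measured in operator norm. The constants do not depend on $n$. Thus (2) holds for small $\epsilon$.

## IV. Main Results

We now collect the conclusions of Section III.

**Theorem 1 (Calibration from linearly many signals).** *Under the model of Section II-A, suppose that $(\delta,\nu)$ is decodable. There are constants $c,C,\sigma_0>0$, depending only on $(\delta,\nu)$, with the following property. For every $\gamma\in(0,1]$ there is a finite $\pi_0$ such that, for every fixed $\pi\ge\pi_0$ and $\sigma\le\sigma_0$, whp the $T$th iterate of (15) satisfies*
$$\mathrm{MSE}\le C\big(e^{-cT}+\sigma^2\big)\qquad\text{for all }T\ge0.$$
*The initialization and each iteration take polynomial time. If the fourth moment of $\nu$ differs from $3$, one can take $\pi_0=C\gamma^{-6}$.*

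*Remark 1 (Exact Recovery).* If $\sigma=0$, the iterates converge linearly to the true factors, up to column scaling in the sparse case. For finite alphabets, rounding after $O(\log n)$ iterations returns $X$ exactly, and then $H=YX^T(XX^T)^{-1}$.

*Remark 2 (Number of Signals).* For $\gamma<1$, the order $p=O(n)$ is optimal. Even if $X$ is revealed, $Y$ gives no information about the action of $H$ on the orthogonal complement of the column space of $X$. For $p<n$, every estimator therefore has $\frac1n\mathbb E\|B-H\|_F^2\ge(1-p/n)(1-\gamma^2)$.

The second theorem makes the admissible measurement rates explicit.

**Theorem 2 (Measurement thresholds).** *Under the model of Section II-A, the conclusion of Theorem 1 holds if $\delta>\delta_{\rm AMP}$. It also holds if $\delta>\delta_J$ for some penalty in (18).*

*Remark 3 (Bernoulli–Gaussian Signals).* This is the model of [1]. The choice $J(s)=|s|$ gives the Donoho–Tanner threshold [23], and (19) is the threshold of Bayes-optimal AMP with a known matrix [24]. Both are reached for every $\gamma>0$. The fourth moment is $3/\kappa$, so $O(n/\gamma^6)$ signals suffice.

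*Remark 4 (Binary Signals).* For uniform $\pm1$ entries, the box $[-1,1]$ alone gives $\delta_J=1/2$. Thus a noiseless Gaussian channel with $\delta>1/2$ and a block of $O(n)$ transmitted vectors can both be recovered exactly from a channel estimate of any fixed positive correlation.

*Remark 5 (Converse).* A calibration algorithm also gives a decoder for a known matrix. Given $(H,Hx)$, one simulates $A$ and the other $p-1$ signals, calibrates, and reads the column scales from $H$. Calibration therefore cannot succeed in polynomial time at a rate where known-matrix recovery cannot. Theorem 1 is the reverse implication for decoders that tolerate the small perturbations in (2).

## V. Conclusions

We have shown that any fixed positive correlation with a Gaussian measurement matrix suffices to calibrate it in polynomial time from $O(n)$ unknown signals. The guarantee holds throughout the region where robust decoding is possible with a known matrix, including the full $\ell_1$ and Bayes-AMP regions. This establishes the tractability of calibration predicted in [1]. Our argument does not identify the smallest workable ratio $p/n$, so it does not confirm the numerical value proposed there. It also does not cover the fully blind case $\gamma=0$.
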